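# Twice the States: How Far SarsaLandmark Can Be Improved for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SarsaLandmark evaluates a policy in a partially observable Markov decision process (POMDP) without modeling the states between landmarks. A learner who is given an upper bound $k$ on the number of those states might hope to do better. We determine how loose that bound can be before it stops helping. The setting is a finite POMDP with $m\ge1$ non-landmark states, observations that are functions of the state, and a known memoryless policy. Error means local asymptotic minimax mean squared error.

For a deterministic policy and any $k\ge 2m$, the least-squares form of SarsaLandmark with accumulating traces is optimal on every instance, constant included. The hard instances add one hidden bit whose mean tracks the eligibility trace. For estimating a landmark's value the threshold is exact: $k=2m-1$ permits a strictly smaller error on almost every instance, and an error smaller by an arbitrary factor on some.

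If the policy randomizes at an aliased observation, the threshold disappears. On almost every instance, every finite $k\ge m$ helps in estimating a landmark's value, even after action noise is removed. We also construct instances with a randomized policy on which a bound $k=m^{\Omega(\log m/\log\log m)}$ lowers the error by a factor $\exp(\Omega(m^{1/10}))$.

**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**General Terms:** Theory

**Keywords:** POMDP, landmark, eligibility trace, minimax lower bound

## 1. INTRODUCTION

An agent with incomplete sensors can estimate values directly from experience, or it can first fit a model with hidden states. James and Singh [10] proposed a direct method, SarsaLandmark, for environments in which some states are recognized with certainty. It bootstraps at those landmarks and uses actual payoffs in between. Their aim was to reach the Monte-Carlo values with less variance. They left open whether the variance could be lowered further.

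Fitting a model requires a bound on the number of hidden states, and that bound is extra information. When it is tight, it can reveal that trajectories pass through a common state, so that their data can be pooled. Usually, however, it is only an overestimate. We ask how much overestimation the statistical advantage survives.

Earlier exact results concern the two ends of this question. For fully observed problems, local minimax limits are known [12, 13], as is the gain from pooling [6]. The closest work is that of Kallus and Uehara [11], who find efficiency bounds both for Markov environments and for environments with unrestricted dependence on history. Our formula for an unbounded number of states is the natural landmark version of theirs. Our contribution concerns finite bounds.

Lower bounds for multi-step methods [7] and for off-policy evaluation in POMDPs [9] determine rates rather than exact constants. Classical efficiency theory for hidden Markov models [2] needs a regular parametrization, which surplus states destroy. We know of no earlier result locating the point at which a bound on the number of states becomes useless.

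We study the local asymptotic minimax error of evaluating a known memoryless policy in a finite POMDP with $m$ non-landmark states. Our contributions are:

*a)* an example in which the errors under the bounds $2m-1$ and $2m$ differ by an arbitrary factor (Section 4);

*b)* a proof that, for deterministic policies, least-squares SarsaLandmark with accumulating traces is optimal under every bound of at least $2m$ (Sections 5 and 6);

*c)* for a landmark's value and almost every POMDP, the least useless bound, which is infinite if the policy randomizes at an aliased observation and $2m$ otherwise (Section 7.1); and

*d)* POMDPs with one randomized decision in which a superpolynomial bound still gives a gain of $\exp(\Omega(m^{1/10}))$ (Section 7.2).

## 2. POMDP BACKGROUND

Fix finite sets of observations, actions and payoffs, the last containing $-1,0,1$. Fix also a nonempty set $L$ of landmark observations, a discount $0<\gamma<1$, and a policy $\pi(a|o)$. The learner knows all of these.

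A **landmark-POMDP** $M$ has finitely many states, a map $s\mapsto o(s)$ onto the observations, and a kernel $P(r,s'|s,a)$. Each observation in $L$ belongs to exactly one state. The **size** of $M$ is its number of non-landmark states. Noisy observations can be folded into the state, and sizes are counted after doing so. We assume that the states form an irreducible chain under $\pi$, and we discard unreachable states from our constructions.

An observation is *aliased* if two or more states share it. We say that $\pi$ **randomizes under aliasing** if it gives positive probability to two actions at some aliased observation of $M$.

Choose a home landmark $\ell_0$. A *tour* $\omega=(o_0,a_0,r_0,\dots,o_T)$ runs from $\ell_0$ until the first return there. Its length $T$ has an exponential tail. The data are $n$ independent tours, and a bar denotes an average over them.

Write $x_t=(o_t,a_t)$, and consider only pairs that $\pi$ uses. Put

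$$\mu(x)=E\sum_{t<T}\mathbf 1\{x_t=x\},\qquad Q(x)=\frac1{\mu(x)}E\sum_{t<T}\mathbf 1\{x_t=x\}\sum_{j\ge t}\gamma^{j-t}r_j ,$$

where the inner sum continues into later tours. Thus $Q$ averages the underlying action values under the stationary law of the state given the observation, as in Theorem 1 of [10]. The target is $J(M)=c^\top Q$ for a fixed vector $c$.

**Definition 1.** *Let $\operatorname{dist}(M,M')=\sum_\omega T(\omega)^4|P_M(\omega)-P_{M'}(\omega)|$. For $M$ of size $m$ and $m\le k\le\infty$, the local risk under the bound $k$ is*

$$R_k(M)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat J}\ \sup_{M'}\ nE_{M'}\big(\hat J-J(M')\big)^2,$$

*where $M'$ ranges over landmark-POMDPs of size at most $k$ with $\operatorname{dist}(M,M')\le\varepsilon$.*

The estimator may be tuned to $M$, but it must work on a whole neighborhood that stays fixed as $n$ grows. Clearly $R_k$ is nondecreasing in $k$. The bound $k$ is *useless* if $R_k=R_\infty$. We abbreviate $E_M$ and $E_{M'}$ to $E$ and $E'$.

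Most of our upper bounds use the following form of the delta method.

**LEMMA 1.** *Let $Y$ be a vector function of the tour with $|Y|=O(T)$. Let $\Phi$ be continuously differentiable near $EY$, with $\Phi(E'Y)=J(M')$ for all nearby $M'$ of size at most $k$. Then the estimator $\Phi(\bar Y)$, clipped to a bounded interval containing all possible targets, gives*

$$R_k(M)\le\operatorname{Var}\big(\nabla\Phi(EY)\cdot Y\big).$$

**Proof:** Use the value $0$ where $\Phi$ is undefined. Given $\rho>0$, take a ball around $EY$ on which $\nabla\Phi$ stays within $\rho$ of $\nabla\Phi(EY)$. As $\varepsilon\to0$, the mean and covariance of $Y$ under $M'$ converge uniformly to those under $M$, and its fourth moment stays bounded. For small $\varepsilon$, therefore, $\bar Y$ leaves the ball with probability $O(n^{-2})$, uniformly in $M'$. Inside the ball, the unclipped error differs from $\nabla\Phi(EY)\cdot(\bar Y-E'Y)$ by at most $\rho|\bar Y-E'Y|$. Let $\rho\to0$. ∎

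## 3. SARSALANDMARK BACKGROUND

Let $e(x)$ be the unit vector of the pair $x$. The accumulating trace is $\eta_t=e(x_t)$ at a landmark and $\eta_t=\gamma\eta_{t-1}+e(x_t)$ elsewhere. For a table $\tilde Q$, put

$$\delta_t(\tilde Q)=r_t+\gamma\tilde Q(x_{t+1})-\tilde Q(x_t),$$

reading $\tilde Q(x_T)$ as $\sum_a\pi(a|\ell_0)\tilde Q(\ell_0,a)$. If $\tau(t)$ is the first landmark time after $t$, telescoping gives

$$\sum_{t<T}\eta_t\delta_t(\tilde Q)=\sum_{t<T}e(x_t)\Big[\sum_{j=t}^{\tau(t)-1}\gamma^{j-t}r_j+\gamma^{\tau(t)-t}\tilde Q(x_{\tau(t)})-\tilde Q(x_t)\Big].\tag{1}$$

The mean of (1) has the form $b-\Lambda\tilde Q$, with $\Lambda=\operatorname{diag}(\mu)(I-K)$. Here $K$ is nonnegative, has row sums at most $\gamma$, and vanishes outside the columns of landmark pairs. By the Markov property at landmarks, the mean is zero at $\tilde Q=Q$. Hence $Q=\Lambda^{-1}b$.

**Least-squares SarsaLandmark** returns the table that makes the average of (1) zero, in the manner of [3]. Its linearization in Lemma 1 is

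$$\psi=\sum_{t<T}z_t\,\delta_t(Q),\qquad z_t=w^\top\eta_t,\qquad w^\top=c^\top\Lambda^{-1}.\tag{2}$$

The update printed in [10] uses replacing traces [20]. The two versions agree unless a pair recurs between landmarks, but otherwise their fixed points can differ. Take the cycle $\ell_0\to s_1\to s_2\to\ell_0$, with payoffs $-\gamma^2,0,1$ and $o(s_1)=o(s_2)=o$. Then $Q(o)=(1+\gamma)/2$, whereas the summed replacing updates vanish at $\tilde Q(\ell_0)=0$, $\tilde Q(o)=1/(2-\gamma)$. This is why we accumulate.

A learner who knows $\pi$ can also subtract the noise of its own action choices, a standard device [11, 16]. Let $h_t=(o_0,a_0,r_0,\dots,o_t)$. Define

$$\xi_t=E[\psi|h_t,a_t]-E[\psi|h_t],\qquad \zeta_t=E[\psi|h_{t+1}]-E[\psi|h_t,a_t],$$

both zero for $t\ge T$. These martingale increments are orthogonal and sum to $\psi$. Put

$$\psi^*=\psi-\sum_t\xi_t,\qquad \sigma^2=E(\psi^*)^2=\sum_tE\zeta_t^2 .$$

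Regard $\xi_t$ as a function of $(h_t,a_t)$, zero on histories that are impossible in $M$. It is uniformly bounded, because the terms of (2) and the expected remaining tour length are bounded. It averages to zero over $a_t\sim\pi$, so $\sum_t\xi_t$ has mean zero in every $M'$. Subtracting its sample average from the estimate and applying Lemma 1 gives

$$R_\infty(M)\le\sigma^2.\tag{3}$$

For deterministic $\pi$ there is nothing to subtract, and $\psi^*=\psi$.

## 4. MOTIVATING EXAMPLE

Consider a POMDP with one action, landmarks $\ell_0,\ell_1$, and a corridor of $m$ non-landmark states with distinct observations. From $\ell_0$ the agent enters the corridor through $\ell_1$ with probability $p$, and directly otherwise. It walks the corridor and returns home with a fair payoff $r=\pm1$. All other payoffs are zero. The target is $Q(\ell_1)$.

Let $N_1$ indicate a visit to $\ell_1$, and write $w_i=w(\ell_i)$. Since $Q=0$,

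$$\psi=\gamma^m r\,\big(w_0+(w_1-w_0)N_1\big).$$

The vector $(w_0,pw_1)$ is the landmark part of $c^\top(I-K)^{-1}$. So $w_0\ge0$, $pw_1\ge1$ and $w_0+pw_1\le1/(1-\gamma)$. In particular $\sigma^2\ge\gamma^{2m}/p$.

Now suppose that the size is at most $2m-1$. Some corridor observation then belongs to a single state, although the learner need not know which. The probabilities $p_{N_1,r}$ of the four tours above factor at that state, so

$$p_{1,+}\,p_{0,-}-p_{1,-}\,p_{0,+}=0 .$$

The linearization of the left side at $M$ is $r(N_1-p)/2$. Subtract $2\gamma^m(w_1-w_0)$ times its empirical value from the estimate. The new linearization is $\gamma^mr\,((1-p)w_0+pw_1)$, and Lemma 1 gives

$$R_{2m-1}(M)\le\frac{\gamma^{2m}}{(1-\gamma)^2}\le\frac{p}{(1-\gamma)^2}\,\sigma^2.\tag{4}$$

This is the pooling gain of [6]. With $2m$ states it is no longer safe to pool, because the corridor might have two identical-looking lanes that remember the entrance. We next show that two lanes suffice in much greater generality.

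## 5. THE HIDDEN TRACE

We want to perturb $M$ so that the derivative of the log-likelihood is the estimator's own noise. The difficulty is that this noise involves $z_t$, which may take infinitely many values. But the dependence is affine, so a random bit with the right mean can stand in for the trace. Geometrically weighted sums also arise from hidden chains in tests for Markov switching [5].

Let $H_t$ be $h_t$ together with $s_0,\dots,s_t$. Define $\xi^S_t,\zeta^S_t$ like $\xi_t,\zeta_t$, with $H_t$ in place of $h_t$. Put $\sigma_S^2=\sum_tE(\zeta_t^S)^2$.

**LEMMA 2.** *For every $M$ of size $m$, every $\pi$ and every $c$, $R_{2m}(M)\ge\sigma_S^2$.*

**Proof:** Assume $\sigma_S>0$, and write $y_t=(s_t,a_t,r_t,s_{t+1})$. The terms of (2) before time $t$ are determined by $(H_t,a_t)$. By the trace recursion, the remaining terms sum to $Y_0+z_tY_1$, where $Y_0,Y_1$ are fixed functions of the path from time $t$ onwards. The Markov property therefore gives

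$$\zeta^S_t=u_0(y_t)+z_tu_1(y_t)\qquad(t<T).$$

The functions $u_0,u_1$ do not depend on $t$, and each has mean zero given $(s_t,a_t)$.

*Construction.* Choose $Z>\|w\|_\infty/(1-\gamma)$. The POMDP $M_\theta$ has states $(s,\beta)$ with observation $o(s)$, where $\beta=0$ at landmarks and $\beta=\pm Z$ elsewhere. From $(s,\beta)$ under action $a$, set $\tilde z=\beta+w(o(s),a)$ and proceed as follows.

1. Draw $(r,s')$ with probability $P(r,s'|s,a)\,[1+\theta(u_0(y)+\tilde z\,u_1(y))]$, where $y=(s,a,r,s')$.
2. If $s'$ is a landmark, set $\beta'=0$. Otherwise draw $\beta'=\pm Z$ with mean $\gamma\tilde z$.

Step 1 defines a probability distribution for small $|\theta|$. Step 2 is possible because $|\gamma\tilde z|<Z$. The result is a landmark-POMDP of size $2m$.

*Likelihood.* Let $p_\theta$ be the law of a tour together with its states $s_t$, the bits remaining hidden. Revealing the $s_t$ can only help an estimator. For a fixed path,

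$$\frac{p_\theta}{p_0}=E_\beta\prod_{t<T}\big[1+\theta\big(u_0(y_t)+\tilde z_tu_1(y_t)\big)\big],$$

where $E_\beta$ runs Step 2 along that path. Step 2 reproduces the trace recursion in expectation, so $E_\beta\tilde z_t=z_t$. Hence

$$\partial_\theta\log p_\theta\big|_{\theta=0}=\sum_t\zeta_t^S.$$

For some constant $\kappa$ and all small $\theta$, we have $p_\theta/p_0\le(1+\kappa|\theta|)^T$ and $|\partial_\theta\log p_\theta|\le2\kappa T$. Since $T$ has an exponential tail, dominated convergence gives three facts:

- $\operatorname{dist}(M,M_\theta)\to0$ as $\theta\to0$.
- The Fisher information $\mathcal I(\theta)$ is continuous, with $\mathcal I(0)=\sigma_S^2$.
- $J(\theta)=c^\top\Lambda_\theta^{-1}b_\theta$ is continuously differentiable, with $J'(0)=E[\psi\sum_t\zeta^S_t]=\sigma_S^2$.

*Lower bound.* Let $\lambda$ be a smooth density on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_\lambda$. The van Trees inequality [8] states that every estimator based on $n$ samples satisfies

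$$\int E_\theta(\hat J-J(\theta))^2\lambda\,d\theta\ \ge\ \frac{(\int J'\lambda\,d\theta)^2}{n\int\mathcal I\lambda\,d\theta+\mathcal I_\lambda}.$$

Multiply by $n$, let $n\to\infty$, and then let $\theta_0\to0$. ∎

## 6. ANALYSIS FOR POLICY EVALUATION

**THEOREM 1.** *For every landmark-POMDP $M$ of size $m$, every memoryless $\pi$ and every $c$, we have $R_\infty(M)=\sigma^2$. If $\pi$ does not randomize under aliasing, then*

$$R_k(M)=\sigma^2\qquad\text{for all }k\ge2m.$$

*If $\pi$ is deterministic, this risk is attained by clipped least-squares SarsaLandmark, which uses no knowledge of $M$ or $k$.*

**Proof:** The upper bounds are (3). Suppose first that $\pi$ does not randomize under aliasing. At each time, either the action is forced and $\xi_t=\xi^S_t=0$, or $o_t$ determines $s_t$ and $\xi_t=\xi_t^S$ by the Markov property. Thus

$$\sigma_S^2=E\psi^2-\sum_tE\xi_t^2=\sigma^2,$$

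and Lemma 2 applies.

For general $\pi$, fix $j\ge1$ and unfold $M$ into a POMDP $M^{(j)}$. Add one state for each possible observed history of $1$ to $j$ steps that starts at a landmark and meets no further landmark. Its observation is the last one in the history. The dynamics are as follows.

- From a landmark or a history shorter than $j$, draw $(r,o')$ from its conditional law in $M$, given that history and the action. Move to $o'$ if it is a landmark, and to the extended history otherwise.
- From a history of length $j$, draw $(r,s')$ from its conditional law in $M$ and move to $s'$.
- From an original non-landmark state, move as in $M$.

The conditional law of a state of $M$ depends only on the history since the last landmark. So $M^{(j)}$ has the same tour law as $M$, and hence the same $\psi$ and the same $R_\infty$. Its states up to time $j$ are determined by the observed history, so its increments $\zeta_t^S$ equal $\zeta_t$ for $t<j$. Lemma 2 gives $R_\infty(M)\ge\sum_{t<j}E\zeta_t^2$. Let $j\to\infty$. ∎

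**COROLLARY 1.** *For every $m\ge1$ and $\gamma$, the corridor of Section 4 has $R_{2m-1}/R_{2m}\le p/(1-\gamma)^2$, which tends to zero with $p$.*

**COROLLARY 2.** *Suppose that $M$ has no aliased observation, but only the observations in $L$ are known to be landmarks. Then the local risk is $\sigma^2$ even over POMDPs with at most two states per observation.*

Corollary 1 follows from (4), and Corollary 2 from the form of $M_\theta$. James and Singh decline to bootstrap at states that are unique but not known to be so. Corollary 2 shows that this caution costs nothing in local risk.

## 7. RESULTS FOR BOUNDED MODELS

We now show that both the threshold $2m$ and the condition on $\pi$ are needed. In this section the target is the home value $J=\sum_a\pi(a|\ell_0)Q(\ell_0,a)$.

Let $V(s)$ and $\operatorname{Adv}(s,a)$ be the value and advantage functions of the underlying MDP under $\pi$. Put $\mathcal A_t=E[\operatorname{Adv}(s_t,a_t)|h_t,a_t]$.

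Because $K$ has only landmark columns, $w$ vanishes off landmark pairs. The entries $c(\ell_0,a)$ and $\mu(\ell_0,a)$ equal $\pi(a|\ell_0)$, and the corresponding column of $K$ is proportional to it. So $w(\ell_0,a)=w_0\ge1$ does not depend on $a$.

By (1), $\psi$ is a weighted sum of errors over segments that start at landmarks. Each error has mean zero given the past and the segment's first pair. Hence $\xi_0=0$, and $\xi_t=w_0\gamma^t\mathcal A_t$ for $0<t<\tau(0)$. Call a tour *direct* if it meets no other landmark. On direct tours,

$$\psi^*=w_0\Gamma,\qquad\Gamma=\sum_{t<T}\gamma^t(r_t-\mathcal A_t)+(\gamma^T-1)V(\ell_0).\tag{5}$$

### 7.1 Almost every landmark-POMDP

**THEOREM 2.** *Fix the states, the observation map, $\pi$ and $\gamma$, with size $m\ge1$, and let the target be the home value. For Lebesgue-almost every kernel $P$:*

*(a) if $\pi$ does not randomize under aliasing, then $R_{2m-1}<R_{2m}=R_\infty$;*

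*(b) if $\pi$ randomizes under aliasing, then $R_k<R_\infty$ for every finite $k\ge m$.*

We use the Amitsur–Levitzki theorem [1], which states that

$$\operatorname{St}_{2k}(X_1,\dots,X_{2k})=\sum_{\varsigma\in S_{2k}}\operatorname{sgn}(\varsigma)X_{\varsigma(1)}\cdots X_{\varsigma(2k)}$$

vanishes on square matrices of order at most $k$. Such identities are known to constrain matrix product states [14, 18]. Here they supply control variates.

**Proof:** Suppose that $g$ is supported on finitely many direct tours and has mean zero in every POMDP of size at most $k$. If $E[g\Gamma]\ne0$, subtracting the best multiple of $\bar g$ in Lemma 1 gives

$$R_k\le\sigma^2-\frac{(E[g\psi^*])^2}{Eg^2}<R_\infty .$$

For fixed $g$, the quantity $E[g\Gamma]$ is a rational function on the affine space of kernels whose rows sum to one. Its denominators are probabilities of histories and $\det(I-\gamma P_\pi)$, where $P_\pi$ is the state transition matrix. A nonzero rational function is nonzero almost everywhere. It therefore suffices to find, for each relevant $k$, a $g$ for which this function is not identically zero.

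For matrices $X_0,X_1$ and a binary word $v$, write $X_v$ for the corresponding product.

*(a)* Let $k=2m-1$. Here $\mathcal A_t=\operatorname{Adv}(s_t,a_t)$, so the determinant is the only denominator.

Let $\mathcal E_v$ be the event that the tour is direct and has payoff sequence $0,v,0$. In any POMDP its probability is $\alpha X_v\chi$. Here $X_r$ holds the transitions with payoff $r$ between non-landmark states, averaged over $\pi$. The vectors $\alpha$ and $\chi$ hold the zero-payoff transitions from and to home.

For any noncommutative polynomials $f_1,\dots,f_{2k}$ in two letters, expand

$$f=\operatorname{St}_{2k}(f_1,\dots,f_{2k})=\sum_vf_v\,v.$$

Then $g=\sum_vf_v\mathbf 1_{\mathcal E_v}$ has mean zero whenever the size is at most $k$.

Choose a kernel that ignores the action, with $\alpha,\chi,X_1$ entrywise positive. Take $X_0$ diagonal, with the $2m$ diagonal entries of $X_0$ and $\gamma X_0$ all distinct. All advantages vanish. Define

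$$B_r=\begin{pmatrix}\gamma X_r&rX_r\\0&X_r\end{pmatrix},\qquad\text{so that}\qquad B_v=\begin{pmatrix}\gamma^{|v|}X_v&\big(\sum_i\gamma^{i-1}v_i\big)X_v\\0&X_v\end{pmatrix}.$$

By (5), $E[g\Gamma]=\phi(f(B_0,B_1))$, where $\phi$ acts on the blocks of a matrix by

$$\phi(B)=\alpha\big(\gamma B^{12}+\gamma^2V(\ell_0)B^{11}-V(\ell_0)B^{22}\big)\chi .$$

Since $B_0$ is diagonal with distinct entries, every matrix unit $E_{ii}$ is a polynomial in $B_0$. The superdiagonal of $B_1$ is positive, so every $E_{i,i+1}$ is a polynomial in $B_0,B_1$. Choose $f_1,\dots,f_{2k}$ to evaluate to the classical staircase

$$E_{11},E_{12},E_{22},E_{23},\dots,E_{kk},E_{k,k+1}.$$

Only this ordering has a nonzero product. Hence $f(B_0,B_1)=E_{1,2m}$ and $E[g\Gamma]=\gamma\alpha_1\chi_m>0$. Theorem 1 supplies the equality in (a).

*(b)* Let two states, numbered $1,2$, share an observation $o$, and let $\rho=\pi(a|o)\in(0,1)$. Fix an action $a_0$ used at home. Let $\omega_v$ be the tour that starts with $a_0$, has the pair $(o,a)$ at all intermediate times, and has payoffs $0,v,0$. In a POMDP of size at most $k$, its probability again has the form $\alpha X_v\chi$, with matrices of order at most $k$.

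Take $f=\operatorname{St}_{2k}(01,001,\dots,0^{2k}1)$. This is a signed sum of distinct words of equal length. The function $g=\sum_vf_v\mathbf 1\{\omega=\omega_v\}$ has the required zero mean.

We exhibit a pole of $E[g\Gamma]$ along a line of kernels indexed by $p$. Negative entries are allowed, since we are only testing a rational identity. Put

$$U_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad U_1=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad \mathbf r=\begin{pmatrix}1/4\\3/4\end{pmatrix}.$$

- From $(\ell_0,a_0)$, go to states $1,2$ with weights $p/4,1/4$, and home otherwise, always with payoff $0$.
- From $(i,a)$, go to state $j\in\{1,2\}$ with payoff $r\in\{0,1\}$ and weight $U_r(i,j)/4$. With the remaining weight $1/4$, go home with payoff $i-1$. The mean payoff is $\mathbf r_i$.
- From state $i$ under any other action, go home. Give payoff $1$ the weight $-\rho\,\mathbf r_i/(1-\rho)$ and payoff $0$ the rest.
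- From all other pairs, go home with payoff $0$.

At $p=0$ the matrix $P_\pi$ is stochastic, so the determinant is not identically zero on the line. Every state has mean payoff zero under $\pi$. Thus $V=0$, $\mathcal A_0=0$ and $\operatorname{Adv}(i,a)=\mathbf r_i$. Up to a nonzero constant, $E[g\Gamma]$ equals

$$\sum_vf_v\,\big[(p,1)U_ve_1\big]\Big[\sum_i\gamma^iv_i-\sum_{u\text{ prefix of }v}\gamma^{|u|+1}\frac{(p,1)U_u\mathbf r}{(p,1)U_u\mathbf 1}\Big].$$

The vectors $U_u\mathbf 1$ are pairs of coprime positive integers, and distinct words give distinct pairs [4]. Indeed, the larger coordinate reveals the first letter, which can then be removed. So distinct words give denominators with distinct roots.

Fix $v$ with $f_v\neq0$. Since the words of $f$ have equal length, the denominator for $u=v$ occurs exactly once. At its root, $(p,1)U_v=(t,-t)$ with $t\ne0$, because $U_v$ is invertible. The numerator there is a nonzero multiple of $t^2$, so the sum has a pole.

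Taking the union of the exceptional null sets over all $k$ proves (b). ∎

### 7.2 Large gains from loose bounds

The gains in Theorem 2(b) may be small. The next construction shows that, once the policy randomizes under aliasing, no polynomial in $m$ can replace $2m$, even up to a constant factor in the risk.

**THEOREM 3.** *Fix $\gamma$. For every sufficiently large integer $q$, there are a landmark-POMDP of size $m$, with $q^2\le m=O(q^5)$, and a policy that flips one coin per tour, such that for the home value*

$$R_k\le e^{-\sqrt q/40}R_\infty\quad\text{and}\quad R_\infty>0,\qquad\text{where }k=\Big\lfloor \frac{q^d}4\Big\rfloor,\ \ d=\Big\lfloor\frac{\ln q}{2\ln\ln q}\Big\rfloor .$$

**Proof:** *Construction.* Home is the only landmark. On leaving it, the environment draws a fair hidden type $\pm1$. It then shows a word $h$ of $N=2q^2$ symbols from $[q]=\{1,\dots,q\}$. The word consists of $q$ blocks $(x,y)\in[q]^q\times[q]^q$, independent given the type.

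Under type $-1$, each block is uniform. Under type $+1$, each block is uniform except that $y_i$ copies $x_i$ at a uniformly chosen index $i$.

Next comes an observation "?", at which the policy picks $a=\pm1$ fairly. The agent receives $a$ times the type and goes home. Elsewhere the action is fixed and the payoff is zero. A state need only hold the position, the type, $i$, $x_i$ and the current symbol, so $q^2\le m=O(q^5)$.

*The unbounded risk.* Let $\nu(h)$ be the product, over blocks, of the number of indices with $x_i=y_i$. Let $\mathcal H=\{h:\nu(h)\ge1\}$. The joint probabilities of $h$ with types $-1$ and $+1$ are $q^{-N}/2$ and $q^{-N}\nu(h)/2$.

Let $I_h$ indicate that the observations after home begin with $h$ and "?". Put

$$Y_h=I_h\Big(r_{N+1}-a_{N+1}\frac{\nu(h)-1}{\nu(h)+1}\Big),\qquad\text{so that}\qquad EY_h^2=\frac{2\nu(h)}{1+\nu(h)}\,q^{-N}.$$

By (5), $\psi^*=w_0\gamma^{N+1}\sum_hY_h$. Theorem 1 gives

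$$R_\infty\ge\gamma^{2N+2}q^{-N}|\mathcal H|.\tag{6}$$

*The estimator.* Say that a tensor indexed by $[q]^N$ has rank at most $k$ if each of its prefix-by-suffix matrices does. Let $M'$ have size at most $k$. Since the coin is fair, the tensor $f(h)=E'Y_h$ equals $E'[I_hr_{N+1}]$. It has rank at most $k$, because each such matrix factors through the hidden state at the cut (compare [19]).

Let $\tilde f$ be a tensor of rank at most $k$ nearest to $\bar Y$ in Euclidean norm. The error $\Delta=\tilde f-f$ has rank at most $2k$. From $\|\bar Y-\tilde f\|\le\|\bar Y-f\|$ we get

$$\|\Delta\|^2\le2\langle\Delta,\bar Y-f\rangle.\tag{7}$$

Put $G=\sum_{t<T}\gamma^tr_t$, so that $J(M')=E'G/(1-E'\gamma^T)$. Define the remainder

$$G_0=G-\gamma^{N+1}\sum_hI_hr_{N+1}+\gamma^{N+1}\sum_{h\notin\mathcal H}Y_h .$$

Then $E'G=\gamma^{N+1}\langle f,\mathbf 1_{\mathcal H}\rangle+E'G_0$. We use

$$\hat J=\frac{\gamma^{N+1}\langle\tilde f,\mathbf 1_{\mathcal H}\rangle+\bar G_0}{1-\overline{\gamma^T}} .$$

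The variables $G_0$ and $\gamma^T$ are bounded, and they are constant under $M$. Their variances therefore vanish uniformly as $\varepsilon\to0$. The denominator is at least $1-\gamma$, so

$$R_k\le\frac{\gamma^{2N+2}}{(1-\gamma)^2}\ \lim_{\varepsilon\downarrow0}\limsup_n\sup_{M'}\ nE'\langle\Delta,\mathbf 1_{\mathcal H}\rangle^2.\tag{8}$$

*A representation.* We use the tensor-train form [15]. For each unit tensor $u$ of rank at most $2k$, there are linear maps

$$C_1,\dots,C_N:\mathbb R^{2k}\otimes\mathbb R^q\to\mathbb R^{2k}$$

of operator norm at most one that compute $\langle u,g\rangle$ for every tensor $g$. Start from $e_1\otimes g$, apply each $C_j$ in turn to the first two factors, and read the first coordinate.

To obtain these maps, let $\mathcal U_j$ be the column space at cut $j$, with $\mathcal U_0=\mathbb R$ and $\mathcal U_N=\mathbb Ru$. Then $\mathcal U_j\subseteq\mathcal U_{j-1}\otimes\mathbb R^q$. Take $C_j$ to be the orthogonal projection onto $\mathcal U_j$, written in orthonormal bases and padded with zeros. Conversely, any such sequence of contractions defines a tensor $u(C)$ of norm at most one, linear in each $C_j$.

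*Low-rank tensors are nearly orthogonal to $\mathbf 1_{\mathcal H}$.* We have $\mathbf 1_{\mathcal H}=F^{\otimes q}$, where $F(x,y)$ indicates that $x_i=y_i$ for some $i$. If $\mathbb J$ is the all-ones matrix of order $q$, then

$$F=\mathbb J^{\otimes q}-(\mathbb J-I)^{\otimes q}.$$

Thus $F$ has at least $\binom qd(q-1)^d\ge q^d$ singular values equal to $(q-1)^{q-d}$. Their squares sum to at least

$$\binom qd(q-1)^{2q-d}\ge\frac{q^{2q}}{16\,d^d}\ge\frac{\|F\|^2}{16\sqrt q},$$

where $\|F\|$ is the Frobenius norm. Since $2k\le q^d/2$, the largest $2k$ squared singular values sum to at most $(1-1/(32\sqrt q))\|F\|^2$.

Run the maps $C_j$ on $F^{\otimes q}$. At the start of a block, the current tensor is $v\otimes F\otimes\cdots$ for some $v\in\mathbb R^{2k}$. The first $q$ maps apply a contraction of rank at most $2k$ to the row index of $v\otimes F$, whose singular values are $\|v\|$ times those of $F$. The next $q$ maps are contractions. Each block therefore multiplies $\|v\|^2$ by at most $(1-1/(32\sqrt q))\|F\|^2$. Since $\|F\|^{2q}=|\mathcal H|$,

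$$\langle\Delta,\mathbf 1_{\mathcal H}\rangle^2\le e^{-\sqrt q/32}\,|\mathcal H|\,\|\Delta\|^2.\tag{9}$$

*The size of $\Delta$.* We use a covering argument, as in [17]. By (7), $\|\Delta\|\le2W$, where $W=\sup_C|\langle u(C),\bar Y-f\rangle|$. Replace each $C_j$ by a point of a $1/(2N)$-net of the operator-norm unit ball. By multilinearity this changes the inner product by at most $W/2$. So $W$ is at most twice the maximum over a set $\mathcal N$ of at most $(1+4N)^{4Nqk^2}$ tensors.

The events $I_h=1$ are disjoint. For small $\varepsilon$, each bounded variable $\langle u,Y\rangle$ with $u\in\mathcal N$ therefore has variance at most $3q^{-N}$ under $M'$. For a fixed integer $j$, expanding the moment gives

$$n^jE'\langle u,\bar Y-f\rangle^{2j}\le(6jq^{-N})^j+O(1/n),$$

uniformly in $M'$. Take $j=\lceil\ln|\mathcal N|\rceil$, sum over $\mathcal N$, and apply Jensen's inequality. This gives

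$$\limsup_n\sup_{M'}nE'\|\Delta\|^2=O(q^3k^2\ln q)\,q^{-N}.\tag{10}$$

Combining (6) with (8)–(10),

$$\frac{R_k}{R_\infty}\le\frac{O(q^3k^2\ln q)}{(1-\gamma)^2}\,e^{-\sqrt q/32}.$$

Since $\ln k=O(\ln^2q)$, this is at most $e^{-\sqrt q/40}$ for large $q$. ∎

## 8. DISCUSSION

For deterministic memoryless policies, least-squares SarsaLandmark removes all the variance that landmarks make it possible to remove. A model-based learner can improve on its local risk only by knowing the number of hidden states to within a factor smaller than two. For a landmark's value, that knowledge almost always suffices.

Randomizing at an aliased observation changes the answer. Removing the action noise then involves the belief state, which depends nonlinearly on history, whereas the trace obeys an affine recursion that one hidden bit can imitate.

All of these results concern policy evaluation as the number of tours grows. They do not address finite samples, online step sizes or control. The estimators that beat SarsaLandmark are tuned to a neighborhood of the instance, and we do not claim that they are computationally practical. Theorem 3 concerns a ratio, and both of its risks are very small in absolute terms. It remains open how large $k$ must be in general for $R_k$ to come within a constant factor of $R_\infty$.

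## 9. REFERENCES

[1] S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.*, 1:449–463, 1950.

[2] P. J. Bickel and Y. Ritov. Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, 2(3), 1996.

[3] J. A. Boyan. Technical update: Least-squares temporal difference learning. *Machine Learning*, 49, 2002.

[4] N. Calkin and H. S. Wilf. Recounting the rationals. *Amer. Math. Monthly*, 107, 2000.

[5] M. Carrasco, L. Hu, and W. Ploberger. Optimal test for Markov switching parameters. *Econometrica*, 82(2), 2014.

[6] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.

[7] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

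[9] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343, 2021.

[10] M. R. James and S. Singh. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *AAMAS*, pages 585–592, 2009.

[11] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. arXiv:1908.08526, 2019.

[12] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337, 2020.

[13] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

[14] M. Navascués and T. Vértesi. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum*, 2:50, 2018.

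[15] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33(5), 2011.

[16] H.-R. Pan and B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

[17] H. Rauhut, R. Schneider, and Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 523, 2017.

[18] T. Seynnaeve. Matrix product states, geometry, and invariant theory. arXiv:2212.13806.

[19] S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*, 2004.

[20] S. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.
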